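# Dynamic Online Gradient Descent with Optimal Average Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\alpha$ strongly convex and $\beta$ smooth losses, dynamic regret can be bounded by a multiple of the squared path length of the minimizers. In the known bounds, the condition number $\kappa=\beta/\alpha$ appears either in this multiple or in the number of gradient queries made in every round. We let the learner decide when to spend its queries, and determine the total number it needs, up to absolute constants.

Let $P$ and $S$ bound the path length and the squared path length over $T$ rounds, and let $N=P^2/S$. Once $N$ exceeds a constant, regret $O(\beta S)$ costs $\Theta(T+\sqrt\kappa\,T^{3/5}N^{2/5})$ queries. Zhao, Zhu, Liu and Yin assume that the nonzero moves of the minimizer agree within a factor $V$. If these moves lie within a factor $V$ below $S/P$, the cost becomes $\Theta\big(T+\sqrt\kappa\,NV\ln(1+(T/N)^{3/5}/V)\big)$. We also obtain the full tradeoff between regret and average queries. The algorithm is deterministic, and the lower bounds hold for randomized learners against an oblivious adversary.

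## 1 Introduction

Online Gradient Descent (OGD) [18] is the basic method for following a changing objective. In round $t$, a learner picks $x_t$ in a convex set $\mathcal X$, pays $f_t(x_t)$, and may then query gradients of $f_t$. Its dynamic regret is
$$R_T^*=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*=\operatorname*{argmin}_{x\in\mathcal X}f_t(x).$$
Let $x_0^*$ be a given starting point, and call $s_t=\|x_t^*-x_{t-1}^*\|$ the $t$-th *move*. Regret bounds are stated in terms of the path length and the squared path length,
$$\mathcal P_T^*=\sum_{t=1}^Ts_t,\qquad \mathcal S_T^*=\sum_{t=1}^Ts_t^2 .$$

Suppose that the losses are $\alpha$ strongly convex and $\beta$ smooth, and that their gradients vanish at the minimizers. Online Multiple Gradient Descent (OMGD) [15] has regret $O(\beta\mathcal S_T^*)$ with $O(\kappa)$ queries per round. Zhao, Zhu, Liu and Yin [17] reduce the average number of queries to one, assuming that any two nonzero moves differ by a factor of at most $V$. However, the coefficient of $\mathcal S_T^*$ in their Theorem 3 has order $\beta V\kappa^2$. The condition number has thus passed from the query count into the regret.

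We ask how many queries are needed *on average* to keep $\kappa$ out of the regret, and how much the assumption on $V$ is worth. To state the answer, let the nonzero moves lie in $[\epsilon/V,\epsilon]$ and let $\mathcal P_T^*\le N\epsilon$. Then $\mathcal S_T^*\le S:=N\epsilon^2$. **For $3\le C\le cN$, where $c>0$ is an absolute constant, the optimal total number of queries for regret $C\beta S$ is**
$$\Theta\left(T+\sqrt\kappa\,NV\ln\Big(1+\frac{(T/N)^{3/5}}{CV}\Big)\right).\tag{1}$$
For $V=\infty$, this reads $\Theta(T+\sqrt\kappa\,T^{3/5}N^{2/5}/C)$. For $C\ge N$, one query per round suffices. Table 1 lists some special cases.

**Table 1.** Orders of regret and of average queries. The last three rows have matching lower bounds when $N$ exceeds an absolute constant.

| Algorithm | Uses $V$ | Dynamic regret | Average queries |
|---|---|---|---|
| OMGD [15] | no | $\beta S$ | $\kappa$ |
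| OMGD with an accelerated inner loop | no | $\beta S$ | $\sqrt\kappa$ |
| OGD [17] | yes | $\beta V\kappa^2S$ | $1$ |
| OGD [2] | no | $\beta\kappa^3S$ | $1$ |
| This paper | no | $\beta S$ | $1+\sqrt\kappa\,(N/T)^{2/5}$ |
| This paper | yes | $\beta S$ | $1+\sqrt\kappa\,\frac{NV}{T}\ln\big(1+\frac{(T/N)^{3/5}}{V}\big)$ |
| This paper | no | $\beta S\min\{N,\,1+\sqrt\kappa\,(N/T)^{2/5}\}$ | $3$ |

One might expect the answer $T+\sqrt\kappa N$, which is one accelerated solve for each significant move. The true cost is larger because the learner must also detect the moves. In an ill-conditioned problem, a tiny move can imitate a large one for many queries. A bound on $V$ limits how cheap these imitations can be.

As an illustration, consider deblurring a video whose blur changes in every frame and whose scene changes rarely. Take $\kappa=10^6$ and $N/T=10^{-5}$, and ignore absolute constants. OMGD uses $10^6$ queries per frame, and its accelerated version uses $10^3$. The optimal average is $10$ in general, and $1$ when $V$ is constant.

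Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 bounds the regret and the queries of the algorithm. Section 5 gives the lower bound and the optimal rates, and Section 6 concludes. The theorems and lemmas are proved in the appendix.

## 2 Related work

### 2.1 Query complexity in the static environment

For a fixed function, halving the distance to the minimizer takes $\Theta(\sqrt\kappa)$ queries [9]. The exact contraction after any number of queries is known [3, 11]. Our subroutine is the similar triangles method [5]. Our lower bound starts from Nesterov's tridiagonal quadratic [9], and handles randomized learners with the flattened square of Woodworth and Srebro [13]. Total oracle budgets have also been studied in projection-free online learning [1].

### 2.2 Query complexity in the dynamic environment

OGD has regret $O(\mathcal P_T^*)$ for smooth losses that are strongly convex [8] or have vanishing gradients at the minimizers [14]. The squared path length was introduced in [15], and the analysis of OMGD was extended in [16]. Single-query bounds appear in [17] and, without the assumption on $V$, in [2]. Further regret bounds have been derived from integral quadratic constraints [6]. In these works, the number of queries in each round is set in advance.

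The closest lower bound is due to Madden, Becker and Dall'Anese [7]. For span-based methods that make one query per round and may query old losses, they show that the optimal tracking error has order $\sqrt\kappa$ times the largest move. We borrow their idea of sliding Nesterov's quadratic along the coordinates. Adaptive sample sizes [12] and self-triggered updates [4] also let the effort depend on the observations. To our knowledge, neither the rate (1) nor a lower bound on the cost of detecting moves has appeared before.

Our regret analysis follows the telescoping arguments of [14, 17]. The counter in our algorithm is the rent-or-buy rule of [10].

## 3 Preliminaries

### 3.1 Notations and assumptions

- $\mathcal X\subseteq\mathbb R^d$ is closed and convex and contains $x_0^*$. The Euclidean projection onto it is $\Pi_{\mathcal X}$.
- $M_T$ is the number of nonzero moves, and $\mathcal G_T=\sum_t\|\nabla f_t(x_t^*)\|^2$.
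- $Q_T$ is the total number of queries, and $n=\lceil4\sqrt\kappa\rceil\le5\sqrt\kappa$.
- The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.
- $\psi_M(x)=M\ln(1+x/M)$ and $\psi_\infty(x)=x$. This function is nondecreasing in $M$ and in $x$, and $\psi_M(\theta x)\le\theta\psi_M(x)$ for $\theta\ge1$.

After submitting $x_t$, the learner queries $f_t$ at finitely many adaptively chosen points of $\mathcal X$. As in OGD, it makes at least one query in each round. A query returns the value and the gradient. The learner knows $\alpha$ and $\beta$ and may randomize. The losses are fixed before play.

**Assumption 1.** Every $f_t$ is $\alpha$ strongly convex and $\beta$ smooth on $\mathbb R^d$.

Assumption 1 holds throughout. The next assumption is used only where stated.

**Assumption 2** (Assumption 4 in [17]). If $s_i>0$ and $s_j>0$, then $s_i\le Vs_j$.

Equivalently, the nonzero moves lie in $[\epsilon/V,\epsilon]$ for some $\epsilon>0$. This leads to the following class.

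**Definition 1.** Let $1\le N\le T$, $V\in[1,\infty]$ and $\epsilon>0$. The class $\mathcal F(T,N,V,\epsilon)$ consists of the loss sequences with
$$s_t\in\{0\}\cup[\epsilon/V,\epsilon]\ \text{ for all }t,\qquad \mathcal P_T^*\le N\epsilon,\qquad \mathcal G_T=0 .$$
The optimal query complexity $Q^*(C)$ is the infimum of the numbers $q$ with the following property. For every $d$, $\mathcal X$ and $x_0^*$, some learner has $\mathbb ER_T^*\le C\beta N\epsilon^2$ and $\mathbb EQ_T\le q$ on every sequence in the class.

### 3.2 Algorithm

A *run* on $f$ from $z_0\in\mathcal X$ is the following accelerated iteration, which makes one query per step. Put $v_0=z_0$, $a_k=\frac{k}{2\beta}$ and $A_k=\frac{k(k+1)}{4\beta}$. For $k\ge1$, let
$$q_k=\frac{A_{k-1}v_{k-1}+a_kz_{k-1}}{A_k},\qquad z_k=\Pi_{\mathcal X}\left(\frac{(1+\alpha A_{k-1})z_{k-1}+a_k(\alpha q_k-\nabla f(q_k))}{1+\alpha A_k}\right),$$
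$$v_k=\frac{A_{k-1}v_{k-1}+a_kz_k}{A_k}.$$

Our method is OGD with an *audit* every $L$ rounds. An audit ends as soon as it has proved that the minimizer is within distance $\delta$.

> **Algorithm 1. Audited Online Gradient Descent.**
>
> **Require:** an integer $L\ge1$ and a radius $\delta>0$. Set $x_1=x_0^*$ and a counter $\chi=0$.
>
> For $t=1,\dots,T$:
>
> 1. Submit $x_t$, and set $y=\Pi_{\mathcal X}\big(x_t-\frac1{2\beta}\nabla f_t(x_t)\big)$.
> 2. If $L$ divides $t$, perform an audit.
>    - (a) Start a run on $f_t$ from $z_0=y$. Stop at the first $k\in\{1,\dots,n\}$ with $\|z_k-z_0\|\le\frac{k^2}{2n^2}\delta$.
>    - (b) If there is no such $k$, the run *fails*. Set $y=z_n$ and return to (a).
>    - (c) Set $y=(z_0+z_{k-1})/2$, and add $k-1$ to $\chi$.
>    - (d) If $\chi\ge n$, *refresh*: replace $y$ by the point $z_n$ of a new run from $y$, and set $\chi=0$.
> 3. Set $x_{t+1}=y$.

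For $L>T$, this is plain OGD, and $Q_T=T$.

## 4 An amortized analysis framework

### 4.1 High-level thought

The analysis has two parts.

1. No operation takes the iterate farther from the current minimizer, and the regret of a round is paid for by the decrease in squared distance. The audits keep the distance small, so the moves cannot add much squared distance.
2. A long audit makes progress. If a run has not stopped after $k$ steps, it has travelled at least about $\delta k^2/\kappa$. The midpoint in step (c) then lowers the squared distance by about $\delta^2k^4/\kappa^2$.

The second fact explains the exponents. If $\tau$ audits use $\sqrt\kappa$ extra queries in total, they remove at least about $\delta^2\tau^{-3}$ of squared distance. The adversary must therefore supply about $\delta\tau^{-3/2}$ of path length. Repeating this $m$ times requires $m\tau\le T/L$ and $m\delta\tau^{-3/2}\lesssim\mathcal P_T^*$. Hence $m\lesssim(T/L)^{3/5}(\mathcal P_T^*/\delta)^{2/5}$.

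### 4.2 Meta framework

The two theorems below hold for every loss sequence, without Assumption 2.

**Theorem 1.** Algorithm 1 satisfies $\|x_{t+1}-x_t^*\|\le\delta$ whenever $L$ divides $t$, and
$$R_T^*\le\beta\min\big\{(\mathcal P_T^*)^2,\ L\mathcal S_T^*+2\delta\mathcal P_T^*\big\}+\frac{\mathcal G_T}{2\beta}.$$

**Theorem 2.** Let $\Lambda=(T/L)^{3/5}(\mathcal P_T^*/\delta)^{2/5}$. For every $M\in(0,\infty]$ with $M\ge M_T$, Algorithm 1 satisfies
$$Q_T\le2T+n\big(1+11\,\psi_M(\mathcal P_T^*/\delta)+45\,\psi_M(\Lambda)\big).$$

**Remark 1.** Take $L=1$ and suppose $\delta\le\mathcal P_T^*\le T\delta$. Then the algorithm solves all $T$ problems to distance $\delta$ with $O\big(T+\sqrt\kappa\,T^{3/5}(\mathcal P_T^*/\delta)^{2/5}\big)$ queries. It does not need to know $T$ or $\mathcal P_T^*$.

The proofs use three lemmas. The first two are standard in substance. In them, $f$ satisfies Assumption 1 and $u$ is its minimizer over $\mathcal X$.

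**Lemma 1.** A run on $f$ satisfies $\|z_k-u\|\le\big(1-\frac{k^2}{2n^2}\big)\|z_0-u\|$ for $0\le k\le n$.

**Lemma 2.** Let $x\in\mathcal X$ and $y=\Pi_{\mathcal X}(x-\frac1{2\beta}\nabla f(x))$. Then $\|y-u\|\le\|x-u\|$, and
$$f(x)-f(u)\le\beta\big(\|x-u\|^2-\|y-u\|^2\big)+\tfrac1{2\beta}\|\nabla f(u)\|^2 .$$

For Algorithm 1, write $r_t=\|x_{t+1}-x_t^*\|$ and $\Gamma_t=\|x_t-x_t^*\|^2-r_t^2$. Note that $r_0=0$.

**Lemma 3.** No operation in round $t$ increases the distance from the iterate to $x_t^*$. Moreover, let $0\le t_0<t_1\le T$ and $D=r_{t_0}+\sum_{t_0<t\le t_1}s_t$. Then $\|x_t-x_t^*\|\le D$ for $t_0<t\le t_1$, and
$$\sum_{t_0<t\le t_1}\Gamma_t\le D^2-r_{t_1}^2 .$$

## 5 Optimal query complexity for strongly convex $f_t$

Define
$$\Psi=\psi_{NV}\big(T^{3/5}N^{2/5}/C\big),$$
so that the rate (1) is $T+\sqrt\kappa\,\Psi$.

**Theorem 3.** There is an absolute constant $c\in(0,1)$ with the following property. Let $1\le N\le T$, $V\in[1,\infty]$, $\epsilon>0$ and $1\le C\le cN$. Let $\mathcal X$ be the ball of radius $2N\epsilon$ around $x_0^*=0$, in a sufficiently large dimension. Suppose that a randomized learner has $\mathbb ER_T^*\le C\beta N\epsilon^2$ on every sequence in $\mathcal F(T,N,V,\epsilon)$. Then on some sequence in this class,
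$$\mathbb EQ_T\ge c\,(T+\sqrt\kappa\,\Psi).$$

Since $\mathcal S_T^*\le N\epsilon^2$ on the class, the theorem applies in particular to any learner that guarantees $\mathbb ER_T^*\le C\beta\mathcal S_T^*$.

**Corollary 1.** For $3\le C\le cN$, we have $Q^*(C)\asymp T+\sqrt\kappa\,\Psi$. For $C\ge N$, we have $Q^*(C)=T$.

*Proof.* The lower bound is Theorem 3. For the upper bound, take $L=\lfloor C/3\rfloor\ge C/6$ and $\delta=L\epsilon$. Theorem 1 gives $R_T^*\le3L\beta N\epsilon^2\le C\beta N\epsilon^2$.

Put $\bar\Lambda=T^{3/5}N^{2/5}/L$. Each of $1$, $\mathcal P_T^*/\delta$ and $\Lambda$ is at most $\bar\Lambda$. Also $M_T\le NV$ and $\psi_{NV}(\bar\Lambda)\ge\ln2$. Theorem 2 therefore gives
$$Q_T\lesssim T+\sqrt\kappa\,\psi_{NV}(\bar\Lambda)\lesssim T+\sqrt\kappa\,\Psi .$$
If $C\ge N$, plain OGD has regret at most $\beta N^2\epsilon^2\le C\beta N\epsilon^2$ by Theorem 1. ∎

The next corollary fixes the query budget, and puts no restriction on individual moves.

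**Corollary 2.** Let $P,S>0$ satisfy $1\le P^2/S\le T$, and let $K\ge3$. Consider the sequences with $\mathcal P_T^*\le P$, $\mathcal S_T^*\le S$ and $\mathcal G_T=0$, and the learners with $\mathbb EQ_T\le KT$ on all of them. In the worst case over dimensions and feasible sets, the minimax expected regret has order
$$\beta\min\left\{P^2,\ S+\frac{\sqrt\kappa}{K}\cdot\frac{P^{4/5}S^{3/5}}{T^{2/5}}\right\}.$$

*Proof.* Put $N=P^2/S$, $\epsilon=S/P$ and $A=\sqrt\kappa\,(N/T)^{2/5}/K$. The claimed rate is $\beta S\min\{N,1+A\}$.

For the upper bound, let $L=\lceil855A\rceil$. If $L>N$, plain OGD has regret at most $\beta P^2=\beta S\min\{N,L\}$. Otherwise, use Algorithm 1 with $\delta=L\epsilon$. Its regret is at most $\beta S\min\{N,3L\}$, and Theorem 2 with $M=\infty$ gives
$$Q_T\le2T+285\sqrt\kappa\,T^{3/5}N^{2/5}/L\le2T+KT/3\le KT .$$

For the lower bound, first let the minimizer of $\frac\beta2\|x-x_t^*\|^2$ make $\lfloor N\rfloor$ moves $\pm\epsilon$ along one axis, with independent uniform signs. Each move costs at least $\beta\epsilon^2/2$ in expectation, so the minimax regret is at least $\beta S/4$.

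Next, put $C=c\min\{N,A/2\}$ and suppose $C\ge1$. The sequences under consideration include $\mathcal F(T,N,\infty,\epsilon)$. By Theorem 3, regret at most $C\beta S$ would require $\mathbb EQ_T\ge cAKT/C\ge2KT$. Hence the minimax regret is at least $\beta S\max\{1,C\}/4$ in all cases. ∎

Under Assumption 2, the algorithm can be tuned from $V$ alone, and the bounds then involve the realized sequence.

**Corollary 3.** Use Assumption 2 with $V<\infty$, and suppose $s_1>0$. Before the first audit, make one extra run of $n$ steps on $f_1$ from $x_1$. Set $\delta=\frac{2}{3V}\|z_n-x_1\|$ and $L=1$. Then
$$R_T^*\le3\beta\mathcal S_T^*+\frac{\mathcal G_T}{2\beta},\qquad Q_T\lesssim T+\sqrt\kappa\,M_T\ln\frac{2VT}{M_T}.$$

*Proof.* Lemma 1 gives $s_1/(3V)\le\delta\le s_1/V$. Every nonzero move therefore lies in $[\delta,3V^2\delta]$. It follows that $\delta\mathcal P_T^*\le\mathcal S_T^*$ and $\mathcal P_T^*/\delta\le3V^2M_T$, and hence $\Lambda/M_T\le2VT/M_T$. Now apply Theorem 1, and Theorem 2 with $M=M_T$. ∎

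**Remark 2.** Take $C=3$ and $N\ge3/c$. For $V=\infty$, a constant average number of queries suffices if and only if $N\lesssim T/\kappa^{5/4}$. For constant $V$, it suffices if and only if $N\lesssim T/(\sqrt\kappa\ln2\kappa)$. Assumption 2 stops improving the order of the query complexity when $V$ reaches $(T/N)^{3/5}$.

## 6 Conclusion

We have determined the total number of gradient queries needed for a given squared path length regret bound, including its dependence on the ratio $V$ between moves. The rate is governed by the cost of verifying that the minimizer has stayed close. Our lower bound uses a high dimension, and the tuning in Corollary 2 uses $P$ and $S$. We leave open the rate in fixed dimension and the cost of not knowing these two budgets.

## Proof of theorems

### Proof of Theorem 1

Every audit terminates, because the proof of Theorem 2 bounds the number of failed runs. Suppose that the last run in step (a) stops at $k$, and put $\theta=k^2/(2n^2)$. By Lemma 1,
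$$\|z_0-x_t^*\|\le\|z_0-z_k\|+\|z_k-x_t^*\|\le\theta\delta+(1-\theta)\|z_0-x_t^*\| .$$
Thus $\|z_0-x_t^*\|\le\delta$. The remaining operations do not increase the distance, so $r_t\le\delta$.

By Lemmas 2 and 3, $R_T^*\le\beta\sum_t\Gamma_t+\mathcal G_T/(2\beta)$. Lemma 3 on the whole horizon gives $\sum_t\Gamma_t\le(\mathcal P_T^*)^2$.

For the other bound, cut the horizon at the multiples of $L$. Consider a piece $(t_0,t_1]$ whose moves sum to $p$. We have $r_{t_0}\le\delta$, so Lemma 3 and the Cauchy–Schwarz inequality give
$$\sum_{t_0<t\le t_1}\Gamma_t\le r_{t_0}^2-r_{t_1}^2+2\delta p+L\sum_{t_0<t\le t_1}s_t^2 .$$
Summing over the pieces and using $r_0=0$ completes the proof. ∎

### Proof of Theorem 2

Let $F$ be the number of failed runs and $m$ the number of refreshes. If an audit reaches step (c) with stopping index $k$, call $k-1$ its *excess*. Cut the horizon after each round that contains a refresh. This gives $m$ complete *phases* and possibly a final incomplete one.

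The excesses of a complete phase sum to a number in $[n,2n)$. Those of the incomplete phase sum to less than $n$. Each failed run and each refresh costs $n$ queries. Therefore
$$Q_T\le2T+n(1+F+3m).\tag{2}$$

**Failed runs.** Let $r$ be the distance from the iterate to the current minimizer. Consider the potential $\ln(1+3r/\delta)$, which is nonnegative and starts at zero. A move raises it by at most $\ln(1+3s_t/\delta)$.

A failed run has $\delta/2<\|z_n-z_0\|\le3r/2$, so it starts with $3r/\delta>1$. It at least halves $r$, so it lowers the potential by at least $\ln(4/3)$. No operation of the algorithm raises the potential. By Jensen's inequality over the nonzero moves,
$$F\le\frac{\psi_M(3\mathcal P_T^*/\delta)}{\ln(4/3)}\le11\,\psi_M(\mathcal P_T^*/\delta).\tag{3}$$

**Progress in one phase.** Consider an audit in round $t$ with excess $e\ge1$. Its last run in step (a) did not stop at index $e$, so $\|z_e-z_0\|>e^2\delta/(2n^2)$. The parallelogram identity and Lemma 1 give
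$$\Big\|\frac{z_0+z_e}2-x_t^*\Big\|^2\le\|z_0-x_t^*\|^2-\frac14\|z_e-z_0\|^2 .$$
Hence $\Gamma_t\ge e^4\delta^2/(16n^4)$. This also holds for $e=0$.

Suppose that complete phase $j$ is the interval $(t_0,t_1]$, that it contains $\tau_j$ audits, and that its moves sum to $p_j$. Put $D_j=r_{t_0}+p_j$. Its excesses sum to at least $n$, so their fourth powers sum to at least $n^4/\tau_j^3$. Lemma 3 then gives $D_j^2\ge\delta^2/(16\tau_j^3)$, that is,
$$4D_j\tau_j^{3/2}\ge\delta.\tag{4}$$
The refresh at the end of the phase gives $r_{t_1}\le D_j/2$. Consequently,
$$D_1=p_1,\qquad D_{j+1}\le D_j/2+p_{j+1},\qquad\sum_{j\le m}D_j\le2\mathcal P_T^*.\tag{5}$$

**Counting phases.** Assume $m\ge1$. Then $p_1>0$ by (4). Split the complete phases into consecutive groups, starting a new group at each phase with $p_j>0$. The number of groups is $G\le M$.

Let group $i$ have $g_i$ phases. Write $D^{(i)}$ for the value of $D_j$ in its first phase, and $\tau^{(i)}$ for the value of $\tau_j$ in its last phase. By (5), $D_j$ at least halves from one phase of the group to the next. Applying (4) to the last phase yields
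$$2^{g_i}\le8D^{(i)}(\tau^{(i)})^{3/2}/\delta .$$
Raise this to the power $2/5$ and sum over $i$. Hölder's inequality, (5) and $\sum_j\tau_j\le T/L$ give
$$\sum_{i\le G}2^{2g_i/5}\le(16\mathcal P_T^*/\delta)^{2/5}(T/L)^{3/5}\le4\Lambda .$$
By Jensen's inequality, the left side is at least $G\,2^{2m/(5G)}$. Therefore
$$m\le\frac5{2\ln2}\,G\ln\frac{4\Lambda}G\le\frac5{2\ln2}\,\psi_M(4\Lambda)\le15\,\psi_M(\Lambda).$$
Substituting this and (3) into (2) proves the theorem. ∎

### Proof of Theorem 3

The adversary shows a long sequence of *decoys*, which use little path length per round. At a random time it switches to *traps*, whose minimizer moves quickly in an unseen direction. The learner can tell a trap from a decoy only by uncovering $k$ directions, and a different set of $k$ directions is needed at each possible switching time.

Put $Z=T/N$. If $\sqrt\kappa<56Z^{2/5}$, then $\sqrt\kappa\,\Psi\le\sqrt\kappa\,NZ^{3/5}\le56T$, and the claim follows from $Q_T\ge T$. So assume $\sqrt\kappa\ge56Z^{2/5}$.

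**Step 1: decoys and traps.** Let $\mu=\beta/40$ and $\nu=\alpha/\mu=40/\kappa\le1$. Define $\omega>0$ by $2\cosh\omega=2+\nu$. Then
$$\omega\le1,\qquad\omega^2\le\nu\le2\omega^2,\qquad1/\omega\ge\sqrt\kappa/7 .$$
For $\zeta>0$, define the flattened square [13]
$$\phi(s)=\begin{cases}0,&|s|\le\zeta,\\(|s|-\zeta)^2,&\zeta<|s|<2\zeta,\\s^2/2-\zeta^2,&|s|\ge2\zeta .\end{cases}$$
It is convex and $2$ smooth, and $\phi'(s)=s$ for $s\ge2\zeta$.

Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_m,w$, a *center* $o$ orthogonal to all of them, and an *amplitude* $a>0$. Write $x_{(j)}=\langle\mathbf e_j,x\rangle$. For $1\le r\le m$, let
$$F_r(x)=\frac\alpha2\|x-o\|^2-\mu a\,x_{(1)}+\mu\sum_{j=1}^{r-1}\frac{\phi\big((j+1)x_{(j)}-jx_{(j+1)}\big)}{j(j+1)} .$$
We call each term containing $\phi$, here and in the next lemma, a *link*.

**Lemma 4.** Suppose $4\zeta\le ae^{-\omega m}$, and put $u=o+\sum_{j=1}^mae^{-\omega j}\mathbf e_j$.

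1. For some $\gamma\in[0,2\mu]$, which does not depend on the vectors, the *decoy* $F_m(x)+\gamma\phi(x_{(m)})$ has zero gradient at $u$.
2. Let $1\le k\le m$ and $\omega k\le1/8$. There is a unit vector $h\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$ with the following property. For each $0<\lambda\le a/(4\nu k^{3/2})$, there are $\gamma\in[0,2\mu]$ and $v\in\operatorname{span}(\mathbf e_{k+1},\dots,\mathbf e_m,w)$ with $\|v\|\le1$, such that the *trap* $F_k(x)+\gamma\phi(x_{(k)}-\langle v,x\rangle)$ has zero gradient at $u+\lambda(h+w)$.

All these functions satisfy Assumption 1.

**Step 2: parameters.** Set
$$\ell=\lceil2112C\rceil,\qquad\Delta=\ell\epsilon,\qquad U=\Big\lfloor\frac N{33\ell}\Big\rfloor,\qquad E=\big\lfloor\min\{\ell V,Z^{3/5}\}\big\rfloor,\qquad g=\ln\frac{eZ^{3/5}}E,$$
$$k=\Big\lfloor\frac{Z^{-2/5}}{8\omega}\Big\rfloor,\qquad J=\Big\lfloor\frac g{\omega k}\Big\rfloor,\qquad H=Jk,\qquad B=EJ .$$
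If $c$ is small enough, then $U\ge1$, and so $U\ge N/(66\ell)$. We have $g\ge1$ and $k\ge1$. Hence
$$Z^{-2/5}/16\le\omega k\le Z^{-2/5}/8,\qquad g/2\le\omega H\le g .$$
Since $x\ln(e/x)\le1$ on $(0,1]$, we have $Eg\le Z^{3/5}$. It follows that $B\le16Z$.

We also have
$$Eg\ge\tfrac12\psi_{\ell V}(Z^{3/5}).\tag{6}$$
Indeed, if $\ell V\le Z^{3/5}$, then $E\ge\ell V/2$ and $g\ge\ln(1+Z^{3/5}/(\ell V))$. Otherwise, $Eg\ge Z^{3/5}/2$.

Let $s=\min\{\Delta/E,\epsilon\}$ and $i_0=\lceil\Delta/(Es)\rceil$. Then
$$s\in[\epsilon/V,\epsilon],\qquad i_0\le\ell,\qquad\Delta/E\le i_0s\le2\Delta/E .$$
Define $\bar a>0$ by $\bar a^2\sum_{j=1}^He^{-2\omega j}=(i_0s)^2$. The sum is at most $1/(2\omega)$, so $\bar a\ge\sqrt{2\omega}\,\Delta/E$. Therefore
$$\frac{\bar ae^{-\omega H}}{4\nu k^{3/2}}\ge\frac{\sqrt{2\omega}\,\Delta/(eZ^{3/5})}{8\sqrt\omega\,(\omega k)^{3/2}}\ge\frac{4\Delta}e>\Delta.\tag{7}$$
Fix $\zeta=\min\{\bar ae^{-\omega H}/(4\ell),\,\Delta/5\}$ and $\zeta'=\zeta/(2H+2)$.

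**Step 3: the random sequence.** The sequence consists of $U$ *episodes*. Each episode has its own directions $\mathbf e_1,\dots,\mathbf e_{Bk},w$ and its own index $I$, uniform in $\{1,\dots,B\}$. Every direction occupies its own $d'$ coordinates, on which it is uniform in $\{\pm1/\sqrt{d'}\}^{d'}$. All these choices are independent, and the directions are orthonormal. We choose $d'$ in Step 4.

First we describe the *decoy schedule* of an episode. It has $E$ epochs, each epoch has $J$ blocks, and each block has $2\ell$ rounds. Successive epochs use successive groups of $H$ directions.

Fix an epoch, and temporarily number its directions $\mathbf e_1,\dots,\mathbf e_H$. Let $\bar o$ be the minimizer just before the epoch. Its blocks have offsets $p=0,k,\dots,H-k$. The block with offset $p$ uses the decoy with
$$\text{directions }\mathbf e_{p+1},\dots,\mathbf e_H,\qquad\text{amplitude }\bar ae^{-\omega p},\qquad\text{center }\bar o+\sum_{j\le p}\bar ae^{-\omega j}\mathbf e_j .$$
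All these decoys have the same minimizer $\bar o+\sum_{j\le H}\bar ae^{-\omega j}\mathbf e_j$. There is one exception: in round $i\le i_0$ of the first block, the amplitude is $\bar a\,i/i_0$. Thus the epoch has exactly $i_0$ nonzero moves, each of length $s$.

In the numbering of the whole episode, the decoy of block $b\in\{1,\dots,B\}$ starts at direction $\mathbf e_{(b-1)k+1}$.

The actual episode follows the decoy schedule through the first $\ell$ rounds of block $I$. In the other $\ell$ rounds of that block, it uses the traps of that block's decoy with $\lambda=i\epsilon/\sqrt2$ for $i=1,\dots,\ell$. These traps exist by (7), and each moves the minimizer by exactly $\epsilon$. The episode then ends with one *penalty round*, whose loss is $\frac\beta2\|x-x^*\|^2$ for the current minimizer $x^*$.

The next episode starts from $x^*$. After the last episode, the last penalty loss is repeated until round $T$.

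An episode lasts at most $2\ell B+1\le33\ell Z$ rounds, and its path length is at most $Ei_0s+\Delta\le3\ell\epsilon$. So the $U$ episodes fit into $T$ rounds, and the total path length is at most $N\epsilon$. In particular, all minimizers lie inside $\mathcal X$. Every realization therefore belongs to $\mathcal F(T,N,V,\epsilon)$.

**Step 4: an ideal interaction.** Consider one episode. Fix the learner's random seed and all random choices of the earlier episodes. We define an *ideal interaction* that depends on neither $I$ nor $w$.

It follows the decoy schedule through all $B$ blocks and keeps a pointer $\pi$, initially $0$. The directions $\mathbf e_j$ with $j>\pi$, together with $w$, are *hidden*. The rules are as follows.

- At the start of block $b$, replace $\pi$ by $\max\{\pi,(b-1)k\}$.
- Answer each query from the current decoy, after deleting every link that involves only hidden directions. Then increase $\pi$ by one.
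- Stop when the learner asks its $(\lfloor Bk/4\rfloor+1)$-th query, or when it submits its point in the round after block $B$.

A link of a decoy involves at most two consecutive directions. So an answer given at pointer $\pi$ depends only on $\mathbf e_1,\dots,\mathbf e_{\pi+1}$.

Consider the $i$-th point that the learner submits or queries, and a direction $\mathbf e_j$. The event that this point is produced while $\mathbf e_j$ is hidden is determined by $\mathbf e_1,\dots,\mathbf e_{j-1}$. On that event, so is the point itself. By Hoeffding's inequality, the probability that the event occurs and the inner product of the point with $\mathbf e_j$ exceeds $\zeta'$ in absolute value is at most
$$2\exp\big(-d'\zeta'^2/(8N^2\epsilon^2)\big).$$
The same bound holds for $w$. The numbers of points and of directions are bounded independently of $d'$. For large $d'$, the following event therefore has probability at least $3/4$:

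> $\mathcal E$: every point of the ideal interaction has inner product at most $\zeta'$, in absolute value, with every direction that is hidden when the point is produced.

Call block $b$ *cleared* if each of the pointer values $(b-1)k+1,\dots,bk$ is reached by the increment that follows a query. At most $Bk/4$ queries are answered, so at most $B/4$ blocks are cleared. The index $I$ is independent of the ideal interaction. Hence, with probability at least $1/2$, the event $\mathcal E$ holds and block $I$ is not cleared. Assume that this happens.

**Step 5: comparison with the actual episode.** At every query of the ideal interaction in block $I$, the pointer is below $Ik$. Otherwise that block would be cleared, because the jumps made so far go no higher than $(I-1)k$. So $\mathbf e_{Ik}$ and all later directions are hidden.

The traps and the decoy of block $I$ differ only in links that involve nothing but these directions and $w$. They therefore coincide after the hidden links are deleted.

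On $\mathcal E$, the deletion changes no answer. Indeed, at a queried point, the argument of a deleted link of a decoy or a trap has absolute value at most
$$\max\{2H+1,\ 1+\sqrt{H+1}\}\,\zeta'\le\zeta,$$
and there both $\phi$ and $\phi'$ vanish. By induction, the actual and ideal interactions agree until one of two things happens.

*Case 1.* The learner asks more than $Bk/4$ queries in the episode.

*Case 2.* The learner submits its point $x$ in the penalty round. Then $|\langle x,w\rangle|\le\Delta/5$, while the minimizer has component $\Delta/\sqrt2$ along $w$. The regret of that round is at least
$$\frac\beta2\Big(\frac1{\sqrt2}-\frac15\Big)^2\Delta^2\ge\frac{\beta\Delta^2}8 .$$

**Step 6: summing over episodes.** In each episode, one of the two cases occurs with probability at least $1/2$. The regret of every round is nonnegative. Taking expectations over the sequence and the seed, we obtain
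$$\frac{4\,\mathbb EQ_T}{Bk}+\frac{8\,\mathbb ER_T^*}{\beta\Delta^2}\ge\frac U2 .$$
By the regret guarantee, the second term is at most $8CN/\ell^2\le528CU/\ell\le U/4$. Using $Bk=EH\ge Eg/(2\omega)$ and (6), we conclude that
$$\mathbb EQ_T\ge\frac{UBk}{16}\gtrsim\sqrt\kappa\,\frac N\ell\,\psi_{\ell V}(Z^{3/5})=\sqrt\kappa\,\psi_{NV}\Big(\frac{T^{3/5}N^{2/5}}\ell\Big)\gtrsim\sqrt\kappa\,\Psi .$$
The last step uses $\ell\le2113C$. The sequence is drawn independently of the learner, so some fixed realization satisfies the same bound. Together with $Q_T\ge T$, this proves the theorem. ∎

## Proof of lemmas

### Proof of Lemma 1

Let $l(z)=f(q_k)+\langle\nabla f(q_k),z-q_k\rangle$. The point $z_k$ minimizes over $\mathcal X$ the $(1+\alpha A_k)$ strongly convex function
$$\Phi(z)=a_k\Big(l(z)+\frac\alpha2\|z-q_k\|^2\Big)+\frac{1+\alpha A_{k-1}}2\|z-z_{k-1}\|^2 .$$
We have $A_k=A_{k-1}+a_k$, $\beta a_k^2\le A_k$ and $v_k-q_k=a_k(z_k-z_{k-1})/A_k$. Smoothness and convexity give
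$$A_kf(v_k)\le A_{k-1}f(v_{k-1})+a_kl(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\le A_{k-1}f(v_{k-1})+\Phi(z_k).$$
Strong convexity of $\Phi$ and of $f$ gives
$$\Phi(z_k)+\frac{1+\alpha A_k}2\|z_k-u\|^2\le\Phi(u)\le a_kf(u)+\frac{1+\alpha A_{k-1}}2\|z_{k-1}-u\|^2 .$$
Hence $A_k(f(v_k)-f(u))+\frac{1+\alpha A_k}2\|z_k-u\|^2$ is nonincreasing in $k$. Its first term is nonnegative because $v_k\in\mathcal X$. Since $\alpha A_k\ge4k^2/n^2$, we get
$$\|z_k-u\|\le(1+4k^2/n^2)^{-1/2}\|z_0-u\| .$$
Finally, $(1+4x)^{-1/2}\le1-x/2$ on $[0,1]$, because the left side is convex and the inequality holds at both endpoints. ∎

### Proof of Lemma 2

The map $x\mapsto\Pi_{\mathcal X}(x-\frac1{2\beta}\nabla f(x))$ is nonexpansive and fixes $u$. This gives the first claim.

Put $g=\nabla f(x)$ and $g^*=\nabla f(u)$. A convex $\beta$ smooth function on $\mathbb R^d$ satisfies [9, Theorem 2.1.5]
$$f(x)-f(u)\le\langle g,x-u\rangle-\tfrac1{2\beta}\|g-g^*\|^2 .$$
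The optimality condition of the projection gives
$$\langle g,y-u\rangle\le\beta\big(\|x-u\|^2-\|y-u\|^2-\|x-y\|^2\big).$$
Young's inequality, applied to $g-g^*$ and to $g^*$, gives
$$\langle g,x-y\rangle\le\tfrac1{2\beta}\|g-g^*\|^2+\tfrac1{2\beta}\|g^*\|^2+\beta\|x-y\|^2 .$$
Adding the three inequalities proves the second claim. ∎

### Proof of Lemma 3

The first claim follows from Lemmas 1 and 2 and the convexity of balls.

Put $\rho_t=r_{t_0}+\sum_{t_0<i\le t}s_i$. By induction on $t$,
$$r_t\le\|x_t-x_t^*\|\le r_{t-1}+s_t\le\rho_t\le D .$$
Consequently,
$$\Gamma_t+r_t^2-r_{t-1}^2\le2r_{t-1}s_t+s_t^2\le\rho_t^2-\rho_{t-1}^2 .$$
Summing over $t_0<t\le t_1$ completes the proof. ∎

### Proof of Lemma 4

**Curvature.** All links are convex, so the functions are $\alpha$ strongly convex. For any vector $z$,
$$\frac{\big((j+1)z_{(j)}-jz_{(j+1)}\big)^2}{j(j+1)}\le4z_{(j)}^2+2z_{(j+1)}^2 .$$
Since $\phi$ is $2$ smooth, the sum of the links of $F_r$ is $12\mu$ smooth. The additional link is $8\mu$ smooth, because $\gamma\le2\mu$ and $\|\mathbf e_k-v\|^2\le2$. The total is $\alpha+20\mu\le\beta$.

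**A common computation.** Let $\xi_0=a,\xi_1,\xi_2,\dots$ satisfy $\xi_{j+1}+\xi_{j-1}=(2+\nu)\xi_j$. Put $\sigma_j=(j+1)\xi_j-j\xi_{j+1}$. Then $\sigma_0=a$ and $\sigma_j-\sigma_{j-1}=-\nu j\xi_j$, so
$$\sigma_j=a-\nu\sum_{i=1}^ji\,\xi_i.\tag{8}$$

Suppose $\sigma_j\ge2\zeta$ for $1\le j<r$. Let $x=o+\sum_{j=1}^r\xi_j\mathbf e_j+y$, where $y$ is orthogonal to $\mathbf e_1,\dots,\mathbf e_r$. For $j<r$, the derivative of $F_r$ at $x$ along $\mathbf e_j$ is
$$\alpha\xi_j+\mu(\sigma_j-\sigma_{j-1})/j=0 .$$
Along $\mathbf e_r$, it is $\alpha\xi_r-\mu\sigma_{r-1}/r=-\mu\sigma_r/r$. Thus
$$\nabla F_r(x)=\alpha y-\frac{\mu\sigma_r}r\mathbf e_r.\tag{9}$$

**The decoy.** Take $\xi_j=ae^{-\omega j}$, $r=m$ and $y=0$. For $j\le m$, we have $2\zeta\le\xi_j\le\sigma_j\le(j+1)\xi_j$. Set $\gamma=\mu\sigma_m/(m\xi_m)\le2\mu$. The additional link has gradient $\gamma\xi_m\mathbf e_m$, which cancels (9).

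**The trap.** Let $h_j$ be the positive multiple of $\sinh(\omega j)$ normalized by $\sum_{j=1}^kh_j^2=1$, and put $h=\sum_{j=1}^kh_j\mathbf e_j$. Since $h_j$ is increasing, $h_k\ge k^{-1/2}$. By the Cauchy–Schwarz inequality, $\sum_{j\le k}jh_j\le k^{3/2}$. Take
$$r=k,\qquad\xi_j=ae^{-\omega j}+\lambda h_j,\qquad y=\sum_{j=k+1}^mae^{-\omega j}\mathbf e_j+\lambda w .$$
The sequence $\xi_j$ satisfies the recurrence, and the corresponding point is $x=u+\lambda(h+w)$. For $j\le k$, (8) gives
$$a\ge\sigma_j\ge a-\nu k^2a-\nu k^{3/2}\lambda\ge a-\frac a{32}-\frac a4\ge\frac a2\ge2\zeta .$$

Define $v=\nu k\,y/\sigma_k$. We have $\|y\|^2\le a^2/(2\omega)+\lambda^2$. Using $\nu\le2\omega^2$, $\omega k\le1/8$ and the bound on $\lambda$, we obtain
$$\|v\|\le\frac{2\nu k}{\sqrt{2\omega}}+\frac{2\nu k\lambda}a\le\frac12+\frac1{2\sqrt k}\le1,$$
$$\langle v,y\rangle\le\frac{\nu ka}\omega+\frac{2\nu k\lambda^2}a\le\frac a4+\frac\lambda{2\sqrt k}.$$
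On the other hand, $\xi_k\ge7a/8+\lambda/\sqrt k$. The argument of the additional link at $x$ is therefore
$$\rho=\xi_k-\langle v,y\rangle\ge a/2\ge2\zeta .$$
Set $\gamma=\mu\sigma_k/(k\rho)\le2\mu$. The gradient of that link at $x$ is
$$\gamma\rho\,(\mathbf e_k-v)=\frac{\mu\sigma_k}k\mathbf e_k-\alpha y,$$
which cancels (9). ∎
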